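# RATCHET: How Often a Self-Improving Model Must Revise Its Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving system with a symbolic archive is a closed loop: programs propose to overrule the current prediction, and each accepted proposal changes what they see next. We determine, for binary prediction, how much such a loop has to move. Given $m$ programs and a stream of examples, our learner RATCHET revises its answer on every input at most $R$ times over an infinite horizon. After $n$ examples, no program can improve its accuracy by more than $\tilde O\big(\sqrt{m^{1/2^{R-1}}/n}\big)$. If a small constant fraction of inputs may be revised once more, the exponent of $m$ becomes $1/(2^R-1)$. Both exponents are optimal for every $R$. In particular, $(1+o(1))\log_2\log m$ revisions per input are necessary and sufficient to match the unconstrained statistical rate up to logarithmic factors. As a consequence, the total drift that the archive induces in a training objective can be kept finite, with no margin or stabilization assumption.

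## 1 Introduction

The PRAXIS framework [1] describes self-improvement as an interaction between a data generator, a learner, and an archive of symbolic programs that act on the learner's predictions. A program earns credit for correct labels and is *blamed* when it spoils a correct answer. The stationarity guarantee of [1] degrades with the cumulative drift of the objective. That paper bounds the drift of one step and leaves the long-horizon behavior of the closed loop open. The concern is also practical: in late rounds of self-evolving systems, regressions have been observed to cancel repairs [2].

We ask whether such a loop can keep learning at the statistical rate forever, yet change each of its answers only a bounded number of times. Retraining whenever the sample doubles bounds the number of revisions only by $\log_2 n$. Waiting for certainty in each region on which all programs behave identically needs just one revision, but there can be exponentially many such regions.

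We find the trade-off between these extremes up to logarithmic factors. The table gives the best $a$ for which the rate $\tilde O(\sqrt{a/n})$ is achievable at all times.

| Revisions allowed | 1 | 2 | 3 | $R$ |
|---|---|---|---|---|
| on every input | $m$ | $m^{1/2}$ | $m^{1/4}$ | $m^{1/2^{R-1}}$ |
| on 99% of inputs | $m$ | $m^{1/3}$ | $m^{1/7}$ | $m^{1/(2^R-1)}$ |

The paper contributes:

i) a learner that attains both rows by raising the blame penalty on an input each time that input is revised;

ii) matching lower bounds for all learners, including randomized ones;

iii) a bound on archive-induced drift that does not depend on the horizon or on how the generator behaves.

Earlier work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminaries

Examples $(X,Y)\in\mathcal X\times\{0,1\}$ are drawn independently from an unknown distribution $P$. For $S\subseteq\mathcal X$ we write $P(S)=\Pr(X\in S)$. A *labeling* is a measurable map $f:\mathcal X\to\{0,1\}$, and $\operatorname{err}(f)=\Pr(f(X)\ne Y)$.

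Labelings may be randomized. Each input carries a *seed*, an independent sequence of uniform variables on $[0,1]$ that stays fixed over time. We regard the seed as part of the input, so probabilities average over it. The learner attaches independent seeds to its own examples.

An *archive* consists of $m\ge2$ programs $p_j:\mathcal X\times\{0,1\}\to\{0,1\}$, which ignore the seed. Program $j$ turns $f$ into
$$(p_j\circ f)(x)=p_j(x,f(x)).$$
It may use the current answer and any feature of the input, including the confidence of a frozen network.

Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant whose value may change from line to line, and $\delta\in(0,1/2]$ throughout.

## 3 Problem Formulation

A learner starts from a given labeling $f_0$ and releases $f_n$ after $n$ examples. The improvement still available in the archive is
$$G(f)=\max_{j\le m}\big\{\operatorname{err}(f)-\operatorname{err}(p_j\circ f)\big\}.$$
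This benchmark moves with the learner, because each $p_j\circ f$ depends on $f$. The number of *lifetime revisions* of an input is
$$\operatorname{rev}(x)=\big|\{n\ge1:f_n(x)\ne f_{n-1}(x)\}\big|.$$
For a labeled example, every second revision replaces a correct answer by a wrong one. So $\operatorname{rev}(x)/2$ is, up to rounding, its lifetime blame.

The goal is to make $G(f_n)$ small for all $n$ while keeping $\operatorname{rev}$ bounded. Without the second requirement, the optimal rate is of order $\sqrt{\log m/n}$.

Programs of the form "use hypothesis $h$ on the group $S$, and otherwise keep the answer" give multi-group learning. In that case $G(f)\le\varepsilon$ says that on each group $S$, the labeling $f$ is within $\varepsilon/P(S)$ of the best hypothesis.

## 4 Solution Approach

RATCHET charges a penalty for each revision. On any fixed set, penalized revisions earn a profit proportional to their mass, minus a statistical cost. So a program that would undo them either loses by doing so, now and forever, or touches only a set of small mass. On small sets a much larger penalty is affordable. The mass that can still be disputed is therefore squared with each revision.

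### 4.1 Tiers and Pieces

The *tier* $T_g$ is the set of inputs that the algorithm has flipped exactly $g$ times. Their current label is $y_g(x)=f_0(x)+g \bmod 2$. Define
$$D_{j,g}=\{x:p_j(x,y_g(x))\ne y_g(x)\},\qquad \nu_g(S)=\mathbb E[\xi_g\mathbf 1_S(X)],$$
where $\xi_g=1$ if $Y\ne y_g(X)$ and $\xi_g=-1$ otherwise. Thus $\nu_g(S)$ is the accuracy gained by flipping $S\subseteq T_g$. We have $\nu_{g+1}=-\nu_g$, and the current labeling satisfies
$$\operatorname{err}(f)-\operatorname{err}(p_j\circ f)=\sum_g\nu_g(T_g\cap D_{j,g}).\tag{1}$$

The algorithm runs in epochs. We split $T_g\cap D_{j,g}$ into *pieces* according to the epoch in which inputs entered tier $g$. A piece is *born* in that epoch and can only shrink afterwards. During epoch $k$, each program has at most $k$ pieces in each tier.

### 4.2 Ordinary Update

In the next two lemmas, $\xi\in\{\pm1\}$ is a known function of the example and $\nu(S)=\mathbb E[\xi\mathbf 1_S(X)]$. The output set uses one previously unused coordinate of the seed.

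**Lemma 4.1 (Blame-penalized selection).** Let $\kappa\in(0,1]$ and let $\mathcal S$ be a family of at most $N$ sets. From $n$ examples one can compute a set $Z$ such that, with probability at least $1-\delta$, every $S\in\mathcal S$ satisfies
$$\nu(S\cap Z)\ge\tfrac{\kappa}{2}P(S\cap Z)-\theta,\qquad \nu(S\setminus Z)\le\tfrac{3\kappa}{2}P(S\setminus Z)+\theta,$$
where $\theta=32\log(2N/\delta)/(\kappa n)$.

The procedure values a repair at $1-\kappa$ and a regression at $-(1+\kappa)$. For $\kappa<1$ this is, up to scale, the fitness-minus-blame utility of [1] measured against keeping the current answer, with blame coefficient $2\kappa/(1-\kappa)$.

### 4.3 Final Update

An input's last revision cannot be undone. Any error it introduces would persist as $n\to\infty$, so we need a guarantee with no error term at all on certain *guard* sets.

**Lemma 4.2 (Selection with exact guards).** Let $\kappa\in(0,1]$. Let $\mathcal S$ be a family of at most $N$ subsets of a set $V$, and let $H_1,\dots,H_N$ be any sets. From $2n$ examples one can compute $Z\subseteq V$ such that, with probability at least $1-\delta$,
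$$\nu(Z\cap H_i)\ge0\quad\text{for all }i,$$
$$\nu(S\setminus Z)\le\tfrac{3\kappa}{2}P(S)+\frac{CN\log^4(2Nn/\delta)}{\kappa n}\quad\text{for all }S\in\mathcal S.$$

### 4.4 Penalty Schedule

Given a budget $R\ge1$, set
$$a=\max\{2,\,m^{1/2^{R-1}}\},\qquad \mu_g=a^{1-2^g}.$$
Then $\mu_0=1$, $\mu_{g+1}=\mu_g^2/a$, and $m\mu_{R-1}\le a$. For epoch $k\ge1$, set
$$\delta_k=\frac{\delta\,2^{-k}}{R+2},\qquad \Lambda_k=\log\frac{2m(k+1)}{\delta_k},\qquad \varepsilon_k=\sqrt{\frac{32\Lambda_k}{2^k}},$$
$$\kappa_{g,k}=\frac{\varepsilon_k}{\sqrt{\mu_{g+1}}}=\frac{\sqrt a\,\varepsilon_k}{\mu_g}.$$

Epoch $k$ is allotted $(R+3)2^k$ examples. It visits the tiers $g=0,\dots,R-1$ in increasing order. Each call below uses fresh examples, with parameters $n=2^k$, $N=m(k+1)$, $\delta_k$ and $\kappa_{g,k}$, and with $\nu=\nu_g$.

1. If $\kappa_{g,k}>1$, skip the tier.
2. Otherwise, if $g<R-1$, apply Lemma 4.1 to the pieces of tier $g$ and the sets $T_g\cap D_{j,g+1}$. Flip $Z\cap T_g$.
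3. Otherwise, apply Lemma 4.2 with $V=T_g$ and with $\mathcal S$ the pieces of tier $g$. The guards are these pieces and the sets $D_{j,g+1}$. Flip $Z$.

The resulting labeling is released at the end of the epoch.

## 5 Theoretical Analysis of RATCHET Dynamics

### 5.1 Accuracy under a revision budget

**Theorem 5.1 (Self-improvement with bounded revisions).** Fix an archive of $m$ programs, a labeling $f_0$, and an integer $R\ge1$.

**(a)** RATCHET has $\operatorname{rev}(x)\le R$ for every input and every data sequence. For every $P$, with probability at least $1-\delta$, simultaneously for all $n\ge1$,
$$G(f_n)\le C\log^6(mn/\delta)\,\sqrt{\frac{m^{1/2^{R-1}}}{n}}.$$
Moreover, no input is revised more than $\log_2(1+\log_2n)$ times by time $n$.

**(b)** For each $\gamma\in(0,1)$, a variant of RATCHET has $\operatorname{rev}(x)\le R+1$ for every input. For every $P$, with probability at least $1-\delta$, it satisfies $P(\operatorname{rev}>R)\le\gamma$ and, for all $n\ge1$,
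$$G(f_n)\le C\log^6(mn/\delta)\,\sqrt{\frac{(m/\gamma)^{1/(2^R-1)}}{n}}.$$

**Interpretation.** In (a), each extra revision takes a square root of the dependence on the archive size. The theorem allows arbitrary label noise, ties between programs, and programs that undo one another. The learner may release infinitely many different labelings, yet every individual answer settles.

### 5.2 Optimality of both exponents

**Theorem 5.2 (Revisions are unavoidable).** Let $R\ge1$, $\gamma\in(0,1)$ and $A\ge1$. Put
$$\rho=\frac{\gamma}{(R+2)^2},\qquad c=\frac{\rho^{\,2(R+1)(R+2)+1}}{8R}.$$
Call a learner *$A$-accurate* if, for every $P$ and every $n\le m^4$, it satisfies $G(f_n)\le A/\sqrt n$ with probability at least $1-\rho$. In each of the following cases there is an archive of $m$ programs on a finite domain for which the conclusion holds for every $A$-accurate learner started at $f_0\equiv0$.

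**(a)** If $A^2\le c\,m^{1/2^{R-1}}$, then for some $P$ and some input $x$, we have $\Pr(\operatorname{rev}(x)>R)\ge1-\gamma$.

**(b)** If $A^2\le c\,m^{1/(2^R-1)}$, then for some $P$, a fresh input $X\sim P$ satisfies $\Pr(\operatorname{rev}(X)>R)\ge1-\gamma$.

**Interpretation.** Only times $n\le m^4$ are used, so logarithmic factors in $n$ are logarithmic in $m$. Hence neither exponent in Theorem 5.1 can be lowered. The second threshold is sharp in a further sense: as the exponent drops below it, the fraction of inputs that need an extra revision goes from at most $\gamma$ to at least $1-\gamma$. The hard programs only write a constant label on a set, so the lower bounds also apply to multi-group learning with constant hypotheses.

**Corollary 5.3 (The price of the statistical rate).** The rate $\operatorname{polylog}(mn/\delta)/\sqrt n$ is achievable with at most $1+\lceil\log_2\log_2m\rceil$ lifetime revisions of every input. For every learner with such a rate, some archive and distribution give
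$$\mathbb E\operatorname{rev}(X)\ge\log_2\log m-O(\log\log\log m).$$

### 5.3 Finite archive-induced drift

Let $f_n$ supply the pseudo-labels for a parametric model, in place of the Gibbs-weighted archive of [1]. For universes $u\in\mathcal U$ with distributions $P_u$, define
$$L_n(\vartheta,u)=\mathbb E_{P_u}\big[\ell(\vartheta;X,Y)+\lambda\,d(\vartheta;X,f_n(X))\big]\in[0,M].$$
Here $d\in[0,1]$ is a discrepancy, such as normalized clipped cross-entropy. The value of the KL-regularized generator problem is
$$F_n(\vartheta)=\max_q\big\{\mathbb E_{u\sim q}L_n(\vartheta,u)-\eta^{-1}\mathrm{KL}(q\|\pi_0)\big\}.$$

**Corollary 5.4 (Horizon-free drift).** For every data sequence, the learner of Theorem 5.1(a) satisfies
$$\sum_{n\ge0}\sup_{\vartheta,u}|L_{n+1}-L_n|\le\lambda R\,|\mathcal U|,\qquad \sum_{n\ge0}\sup_\vartheta|F_{n+1}-F_n|\le\lambda R\,e^{\eta M}.$$

**Interpretation.** At a fixed stepsize, the archive contributes only $O(1/T)$ to the $T$-step stationarity bound of [1]. The second inequality accounts for a best-responding generator and allows infinitely many universes. The accuracy guarantee does need independent examples from a fixed $P$. If an adaptive generator keeps $q_t\ge c_0\pi_0$, rejection sampling supplies such examples from the prior mixture at rate $c_0$.

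## 6 Conclusion and Future Work

A closed loop of symbolic corrections can learn at nearly the statistical rate forever while revising each answer about $\log_2\log m$ times. For each fixed budget, we determined the optimal power of the archive size.

The results concern binary labels and a fixed archive whose programs read the current hard label. Multiclass prediction, growing archives, and programs that read a changing confidence vector remain open. We have not optimized logarithmic factors. Ordinary updates take polynomial time, but the final update enumerates subsets of the guards, and we do not know whether the optimal exponents can be reached efficiently.

# Appendix

## A Related Work

**Self-improvement with archives.** PRAXIS [1] is the source of the archive model, the blame-penalized utility and the drift question. Its suppression result needs a persistent utility advantage, and its long-run drift result assumes that the components stabilize. RATCHET uses a different update, whose revision bound needs neither assumption.

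**Multi-group and swap learning.** Predictors that no group-specific or prediction-dependent correction can improve are studied in [3–6]. Those works do not bound an input's revisions as the sample grows without limit. Lemma 4.1 adapts known tools to a penalized gain: sleeping experts [7], the Prod update [8], and their online-to-batch use for groups [4]. The repeated optimization on fresh batches in Lemma 4.2 is in the spirit of iterative localization [9].

**Churn and monotonicity.** Work on prediction churn and negative flips [10–12] limits the change in an update relative to a base model. Monotone learning [13] makes expected error nonincreasing, which does not restrict changes to individual answers.

**Switching and recourse.** Doubly exponential schedules are familiar from low-switching and batched bandits [14, 15]. There they space global updates over a known horizon. Ours sets penalties by an input's revision count, and the resulting bound is independent of the horizon. Chasing positive bodies [16] controls total movement under constraints that are revealed exactly, whereas our constraints must be estimated.

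## B Theory Proofs

### B.1 Proofs for Section 4

**Proof of Lemma 4.1.** Create two experts $(S,+)$ and $(S,-)$ for each $S\in\mathcal S$, each with initial weight $1$. Before example $t$, define
$$z_t(x)=\frac{\sum_{S\ni x}w_t(S,+)}{\sum_{S\ni x}\big(w_t(S,+)+w_t(S,-)\big)},$$
with $0/0=0$. The rewards are
$$r_t(S,+)=(\xi_t-\kappa)(1-z_t(X_t))\mathbf 1_S(X_t),\qquad r_t(S,-)=-(\xi_t-\kappa)z_t(X_t)\mathbf 1_S(X_t).$$
Update $w_{t+1}=w_t(1+\alpha r_t)$ with $\alpha=\kappa/16$. The choice of $z_t$ makes the weighted sum of rewards zero. The total weight is therefore constant, and each weight is positive and at most $2N$.

Fix an expert, and let $\mathbb E_t$ denote expectation given the earlier examples. Since $1/(1+v)\le1-v+2v^2$ for $|v|\le1/2$, the process
$$\frac1{w_{t+1}}\exp\Big(\sum_{s\le t}\big(\alpha\,\mathbb E_sr_s-2\alpha^2\,\mathbb E_sr_s^2\big)\Big)$$
is a nonnegative supermartingale started at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every expert satisfies
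$$\frac1n\sum_t\mathbb E_tr_t\le\frac{2\alpha}n\sum_t\mathbb E_tr_t^2+\frac{2\log(2N/\delta)}{\alpha n}.$$
The last term equals $\theta$.

Let $Z$ be the set on which the new seed coordinate is below $\frac1n\sum_tz_t(x)$. For the expert $(S,-)$ we have $r_t^2\le4z_t\mathbf 1_S$, so
$$-\nu(S\cap Z)+\kappa P(S\cap Z)\le\tfrac\kappa2P(S\cap Z)+\theta.$$
For $(S,+)$ we have $r_t^2\le4(1-z_t)\mathbf 1_S$, so
$$\nu(S\setminus Z)-\kappa P(S\setminus Z)\le\tfrac\kappa2P(S\setminus Z)+\theta.$$
These are the two claims. ∎

**Proof of Lemma 4.2.** Let $L=\lceil\log_2(N+n)\rceil+2$. If $n<L$, the claimed error term exceeds $1$ and $Z=\emptyset$ works. Assume $n\ge L$.

*Step 1: A candidate set.* Use the first $n$ examples to apply Lemma 4.1, with failure probability $\delta/2$, to the sets
$$S\quad\text{and}\quad\Big(V\cap\bigcup_{i\in J}H_i\Big)\setminus S,\qquad S\in\mathcal S,\ J\subseteq[N].$$
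Let $Z_0$ be the output intersected with $V$. The error term is $\theta_0\le CN\log(2N/\delta)/(\kappa n)$.

*Step 2: Removing guards.* We will delete from $Z_0$ a set of the form $W_J=Z_0\cap\bigcup_{i\in J}H_i$. Deleting one guard can make another unprofitable, so we optimize over whole collections of guards.

Split the remaining examples into $L$ batches of size $n'=\lfloor n/L\rfloor$. Put
$$\alpha=\frac1{14L},\qquad c_r=\frac12-6\alpha r,\qquad \theta=\frac{5\log(8NL/\delta)}{\alpha^2\kappa n'},$$
$$s(J)=\theta|J|+\kappa P(W_J),\qquad \Phi_r(J)=c_rs(J)-\nu(W_J).$$
For $1\le r\le L$ we have $\alpha\le c_r\le\frac12-\alpha$. Let $\widehat\Phi_r$ be the empirical version of $\Phi_r$ on batch $r$. Starting from $I_0=\emptyset$, let $I_r$ maximize $\widehat\Phi_r$ over the supersets of $I_{r-1}$.

Condition on the past and fix $J\supsetneq I=I_{r-1}$. The random part of $\widehat\Phi_r(J)-\widehat\Phi_r(I)$ is the average of $(c_r\kappa-\xi)\mathbf 1_{W_J\setminus W_I}$. This variable is bounded by $2$ and has second moment at most $4v$, where $v=P(W_J\setminus W_I)$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ its average deviates from its mean by at most
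$$\sqrt{\frac{8vt}{n'}}+\frac{3t}{n'}\le\alpha\kappa v+\frac{5t}{\alpha\kappa n'}.$$
Take $t=|J\setminus I|\log(8NL/\delta)$. The right side then equals $\alpha(s(J)-s(I))$. A union bound over $J$ and $r$ shows that all these estimates hold with probability at least $1-\delta/2$.

*Step 3: The removals stop.* Write $d_r=s(I_r)-s(I_{r-1})$. The estimates and the optimality of $I_r$ give
$$\Phi_r(I_r)-\Phi_r(I_{r-1})\ge-\alpha d_r,\tag{2}$$
$$\Phi_r(J)-\Phi_r(I_r)\le\alpha\big(s(J)-s(I_r)\big)+2\alpha d_r\qquad(J\supseteq I_r).\tag{3}$$
Apply (3) with $J=I_{r+1}$, and (2) with $r+1$ in place of $r$. Since $\Phi_r-\Phi_{r+1}=6\alpha s$, we get
$$5\alpha d_{r+1}\le\alpha d_{r+1}+2\alpha d_r,$$
that is, $d_{r+1}\le d_r/2$. Also $d_1\le\theta N+\kappa\le\theta(N+n)$, so $d_L<\theta$. Adding any index raises $s$ by at least $\theta$. Hence $d_L=0$.

*Step 4: The guarantees.* Let $W=W_{I_L}$ and $Z=Z_0\setminus W$. If $i\in I_L$, then $Z\cap H_i$ is empty. Otherwise, (3) with $r=L$ and $J=I_L\cup\{i\}$ gives
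$$\nu(Z\cap H_i)\ge(c_L-\alpha)\big(s(J)-s(I_L)\big)\ge0.$$

By (2), $\nu(W_{I_r}\setminus W_{I_{r-1}})\le d_r/2$. Summing gives $\nu(W)\le\frac\kappa2P(W)+\frac12\theta N$. Step 1 gives $\nu(W\setminus S)\ge\frac\kappa2P(W\setminus S)-\theta_0$. Subtracting,
$$\nu(S\cap W)\le\tfrac\kappa2P(S\cap W)+\tfrac12\theta N+\theta_0.$$
Step 1 also gives $\nu(S\setminus Z_0)\le\frac{3\kappa}2P(S\setminus Z_0)+\theta_0$. The sets $S\cap W$ and $S\setminus Z_0$ partition $S\setminus Z$, and $\theta\le C\log^4(2Nn/\delta)/(\kappa n)$. Adding the two bounds finishes the proof. ∎

### B.2 Proofs for Section 5.1

**Proof of Theorem 5.1(a).** A budget of $1+\lceil\log_2\log_2m\rceil$ already gives $a=2$, so we replace any larger $R$ by this value.

No input leaves tier $R$, so $\operatorname{rev}\le R$. An input can enter tier $g$ in epoch $k$ only if $\kappa_{g-1,k}\le1$. If that epoch is complete by time $n$, this forces $2^{1-2^g}\ge\mu_g\ge\varepsilon_k^2\ge1/n$. Hence $g\le\log_2(1+\log_2n)$.

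With probability at least $1-\delta$, every call to the two lemmas succeeds. We work on this event. The error term of an ordinary update of tier $g$ in epoch $k$ is
$$\varepsilon_k^2/\kappa_{g,k}=\varepsilon_k\sqrt{\mu_{g+1}}.\tag{4}$$
The error term of a final update is at most
$$\frac{Cmk\Lambda_k^4}{\kappa_{R-1,k}2^k}\le Ck\Lambda_k^3\,\frac{m\mu_{R-1}}{\sqrt a}\,\varepsilon_k\le Ck\Lambda_k^3\sqrt a\,\varepsilon_k.\tag{5}$$
Since $\Lambda_{e+i}\le(i+1)\Lambda_e$, we also have
$$\sum_{k\ge e}\varepsilon_k\le\varepsilon_e\sum_{i\ge0}\sqrt{(i+1)2^{-i}}\le7\varepsilon_e.\tag{6}$$

Call a piece of tier $g<R$ *heavy* if its mass at birth exceeds $16\mu_g$, and *light* otherwise. Pieces of tier $0$ are light. This classification is used only in the analysis. The *gain* of a piece $S$ of tier $g$ is $\nu_g(S)$.

*Heavy pieces never have positive gain.* Suppose the heavy piece $Q$ is born in epoch $e$. It has the form $Z\cap T_{g-1}\cap D_{j,g}$ for an ordinary update of tier $g-1$. Lemma 4.1 and (4) give
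$$\nu_g(Q)=-\nu_{g-1}(Q)\le-\frac{\varepsilon_e}{2\sqrt{\mu_g}}\cdot16\mu_g+\varepsilon_e\sqrt{\mu_g}=-7\varepsilon_e\sqrt{\mu_g}.$$
An update of tier $g$ in an epoch $k\ge e$ replaces the current piece $S$ by $S\setminus Z$, which changes its gain by $-\nu_g(S\cap Z)$. For an ordinary update, this is at most $\varepsilon_k\sqrt{\mu_{g+1}}\le\varepsilon_k\sqrt{\mu_g}$. For a final update it is at most $0$, since $S$ is a guard. By (6), the gain stays nonpositive forever.

*Pieces of tier $R$ never have positive gain.* Such a piece is born as $Z\cap D_{j,R}$, and $D_{j,R}$ is a guard. Its gain is $-\nu_{R-1}(Z\cap D_{j,R})\le0$, and it never changes.

*Light pieces have small gain.* Tiers are visited in increasing order. So every piece of a tier $g<R$ that exists at the end of epoch $k$ was present when that tier was visited in epoch $k$.

If the tier was updated, the remaining gain of a light piece is at most $\frac32\kappa_{g,k}\cdot16\mu_g=24\sqrt a\,\varepsilon_k$, plus the error term (4) or (5). If the tier was skipped, then $\kappa_{g,k}>1$, and the gain is at most the mass $16\mu_g\le16\sqrt a\,\varepsilon_k$.

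*Summation.* Each program has at most $k$ pieces per tier. By (1), the labeling released after epoch $k$ satisfies
$$G\le C\big(Rk+k^2\Lambda_k^3\big)\sqrt a\,\varepsilon_k.$$
Let $k$ be the last epoch completed by time $n$, and let $\Lambda=\log(mn/\delta)$. Then $2^k\le n<(R+3)2^{k+2}$, and each of $R$, $k$, $\Lambda_k$ is at most $C\Lambda$. Thus $\varepsilon_k\le C\Lambda/\sqrt n$ and $G(f_n)\le C\Lambda^6\sqrt{a/n}$. Before the first release, this bound exceeds $1$. ∎

**Proof of Theorem 5.1(b).** If $R>1+\lceil\log_2\log_2m\rceil$, part (a) suffices. Otherwise take
$$a=\max\{2,\,(14m/\gamma)^{1/(2^R-1)}\},$$
so that $\mu_R\le\gamma/(14m)$. Make three changes to epoch $k$.

1. Tiers $0,\dots,R-1$ all receive ordinary updates. The penalty of tier $R-1$ is multiplied by $k$ and becomes $k\varepsilon_k/\sqrt{\mu_R}$. As before, a tier is skipped if its penalty exceeds $1$.
2. Put $v_k=\mu_R/k^2$. Using $2^k$ fresh examples, *flag* each newborn piece of tier $R$ whose empirical mass is at most $4v_k$.
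3. Tier $R$ receives the final update, with penalty $\kappa_{R,k}$. The family $\mathcal S$ consists of its flagged pieces, and $V$ is their union. The guards are all pieces of tier $R$ and the sets $D_{j,R+1}$.

A piece of tier $R$ is born in epoch $k$ only if $k\varepsilon_k/\sqrt{\mu_R}\le1$, which means $2^kv_k\ge32\Lambda_k$. By the multiplicative Chernoff bounds, with probability at least $1-\delta_k$, every newborn piece of mass at most $2v_k$ is flagged and every flagged one has mass at most $8v_k$. The total failure probability is still at most $\delta$.

Only inputs in flagged pieces can reach tier $R+1$. Therefore
$$P(\operatorname{rev}>R)\le\sum_k\frac{8m\mu_R}{k^2}\le\gamma.$$

An unflagged piece born in epoch $e$ has mass greater than $2v_e$. By Lemma 4.1, its gain at birth is at most
$$-\frac{e\,\varepsilon_e}{2\sqrt{\mu_R}}\cdot\frac{2\mu_R}{e^2}+\frac{\varepsilon_e\sqrt{\mu_R}}{e}=0.$$
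It is a guard from then on, so its gain never increases.

Flagged pieces are light and belong to $\mathcal S$. The bound (5) holds for tier $R$ because $m\mu_R\le a$. Pieces of tier $R+1$ have nonpositive gain because the sets $D_{j,R+1}$ are guards.

In tier $R-1$, the larger penalty reduces the error term (4) and multiplies the bound for light pieces by at most $k$. The other tiers are as in part (a). Summing again gives $G\le C(Rk+k^2\Lambda_k^3)\sqrt a\,\varepsilon_k$, and the claim follows as before. ∎

### B.3 Proofs for Section 5.2

**Proof of Theorem 5.2.** We plant $R+1$ signals of alternating sign and decreasing strength. The learner must act on each signal before it can tell whether a given input carries it.

*Step 1: Domain and archive.* Let $a=\lfloor(m/2)^{1/2^{R-1}}\rfloor$ in case (a), and $a=\lfloor(m/2)^{1/(2^R-1)}\rfloor$ in case (b). Put
$$K_l=a^{2^{l-1}},\qquad N_l=a^{2^l-1},\qquad \beta_k=\rho^{(R+1)k},\qquad n_k=\big\lceil(AN_{k-1}/\beta_{k+1})^2\big\rceil.$$
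The hypothesis on $A$ gives $a\ge2RA^2/(\rho\beta_{R+2}^2)\ge2$. Since $N_k=aN_{k-1}^2$, the increasing times $n_1,\dots,n_{R+1}$ satisfy
$$n_k\le\rho N_k/R\le m^4.\tag{7}$$

The input is uniform on $[K_1]\times\dots\times[K_R]$. The *level-$l$ cell* $B_l(x)$ consists of the points that share the first $l$ coordinates of $x$. It has mass $1/N_l$.

Let $\sigma_k=k\bmod2$. For each $k\le R+1$ and each level-$(k-1)$ cell $B$, the archive contains a program that writes $\sigma_k$ on a set $T(B)\supseteq B$ and keeps the answer elsewhere.

- In case (b), $T(B)=B$. There are at most $2N_R\le m$ programs.
- In case (a), $T(B)$ is the set of points that share coordinate $k-1$ with $B$, or the whole domain if $k=1$. There are at most $2K_R\le m$ distinct programs.

Identity programs pad the archive to size $m$.

*Step 2: A random distribution.* Each point has *tags* $\tau_1(x),\dots,\tau_R(x)$. In case (b), one tag $\tau_l$ is drawn for each level-$l$ cell. In case (a), one is drawn for each value of the coordinate $x_l$. All draws are independent. A tag equals each of $1,\dots,R$ with probability $\rho$, and equals $*$ otherwise.

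For $1\le k\le R+1$, define the disjoint sets
$$E_k=\{x:\ \tau_l(x)=*\text{ for }l<k,\ \ \tau_l(x)=k\text{ for }k\le l\le R\}.$$
The probability $\pi_k=\Pr(x\in E_k)$ does not depend on $x$. It satisfies $\pi_k\ge\rho^R$, and $\pi_{R+1}\ge1-R^2\rho$.

Draw a uniform test point $x^*$ independently of the tags. Define the bias $b(x)=2\Pr(Y=1\mid X=x)-1$ by
$$\text{(a)}\quad b=\sum_k(-1)^{k+1}\beta_k\mathbf 1_{E_k\cap B_{k-1}(x^*)},\qquad\qquad\text{(b)}\quad b=\sum_k(-1)^{k+1}\beta_k\mathbf 1_{E_k}.$$

*Step 3: The learner follows signal $k$.* We show that
$$\Pr\big(f_{n_k}(x^*)\ne\sigma_k\mid x^*\in E_k\big)\le3\rho.\tag{8}$$
Fix the tags and a level-$(k-1)$ cell $B$ that meets $E_k$. The function $b$ is the same for all $x^*\in B\cap E_k$. This is immediate in case (b). In case (a), the terms of index at most $k$ depend on $x^*$ only through $B$, and the later terms vanish because $\tau_k(x^*)\ne*$.

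If $k\ge2$, then $\tau_{k-1}=*$ throughout $T(B)$, so $T(B)$ misses $E_1,\dots,E_{k-1}$. It follows, for every $k$, that:

- $b=0$ on $T(B)\setminus B$;
- $b=(-1)^{k+1}\beta_k$ on $B\cap E_k$;
- $|b|\le\beta_{k+1}$ on the rest of $B$.

The program for $B$ therefore shows that
$$G(f)\ge\beta_k\,P\big(B\cap E_k\cap\{f\ne\sigma_k\}\big)-\beta_{k+1}/N_{k-1}.$$
With probability at least $1-\rho$, we have $G(f_{n_k})\le A/\sqrt{n_k}\le\beta_{k+1}/N_{k-1}$. In that event,
$$P\big(E_k\cap\{f_{n_k}\ne\sigma_k\}\mid B\big)\le2\beta_{k+1}/\beta_k\le2\rho\pi_k.$$
So, given the tags and $x^*\in B$, the probability that $x^*\in E_k$ and $f_{n_k}(x^*)\ne\sigma_k$ is at most $2\rho\pi_k+\rho P(E_k\mid B)$. This holds trivially when $B$ misses $E_k$. Averaging over $B$ and the tags gives $3\rho\pi_k$, which proves (8).

*Step 4: The learner cannot locate signal $k$.* Fix $k\le R$ and $x^*$. Couple the tags conditioned on $x^*\in E_k$ with the tags conditioned on $x^*\in E_{R+1}$, so that only the draws $\tau_l(x^*)$ with $l\ge k$ differ. These equal $k$ under the first conditioning and $*$ under the second.

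The two bias functions agree outside
$$\Delta=\{x\in B_{k-1}(x^*):x_l=x^*_l\text{ for some }l\ge k\}.$$
In case (b), this is because only points of $B_k(x^*)\subseteq\Delta$ have a changed tag. In case (a), a set $E_j$ with $j<k$ is unchanged, since neither $k$ nor $*$ equals $j$. The remaining terms of $b$ are supported in $B_{k-1}(x^*)$, where points outside $\Delta$ keep all their tags.

We have $P(\Delta)\le R/N_k$. By (7), the first $n_k$ examples avoid $\Delta$ with probability at least $1-\rho$, and the two runs of the learner can be coupled to agree on that event. With (8), this yields
$$\Pr\big(f_{n_k}(x^*)\ne\sigma_k\mid x^*\in E_{R+1}\big)\le4\rho.$$
For $k=R+1$, the same bound follows directly from (8).

*Step 5: Conclusion.* With probability at least
$$1-R^2\rho-4(R+1)\rho=1-\gamma,$$
the labels $f_0(x^*),f_{n_1}(x^*),\dots,f_{n_{R+1}}(x^*)$ are $0,1,0,\dots$, so $\operatorname{rev}(x^*)\ge R+1$. In case (a), fix tags and a point $x^*$ for which the conditional probability is at least $1-\gamma$. In case (b), fix only the tags. The distribution does not depend on $x^*$ in that case, so $x^*$ is a fresh input. ∎

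**Proof of Corollary 5.3.** The upper bound is Theorem 5.1(a) with $a=2$.

For the lower bound, let $m$ be large. Take $R=\lfloor\log_2\log m-3\log_2\log\log m\rfloor$ and $\gamma=1/(R+1)$. Run with $\delta=\rho$, the learner is $A$-accurate for some $A=(\log m)^{O(1)}$. Then
$$\log(A^2/c)=O(\log\log m+R^2\log R)\le(\log\log m)^3\le2^{-R}\log m.$$
Theorem 5.2(b) applies and gives $\mathbb E\operatorname{rev}(X)\ge(R+1)(1-\gamma)=R$. ∎

### B.4 Proof for Section 5.3

**Proof of Corollary 5.4.** Let $c_n(u)=P_u(f_{n+1}\ne f_n)$. Since $\operatorname{rev}\le R$ at every input, $\sum_nc_n(u)\le R$ for every $u$. Also
$$|L_{n+1}(\vartheta,u)-L_n(\vartheta,u)|\le\lambda c_n(u).$$
Bounding the supremum over $u$ by the sum over $u$ proves the first inequality.

The maximizer that defines $F_n(\vartheta)$ has density proportional to $e^{\eta L_n(\vartheta,u)}$ with respect to $\pi_0$, and this density is at most $e^{\eta M}$. Substituting the maximizer for each of $F_n$ and $F_{n+1}$ into the other problem gives
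$$|F_{n+1}(\vartheta)-F_n(\vartheta)|\le\lambda e^{\eta M}\,\mathbb E_{u\sim\pi_0}c_n(u).$$
The right side does not depend on $\vartheta$, and summing over $n$ proves the second inequality. ∎
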